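# Heritability estimation with unknown linkage disequilibrium: a sharp threshold between random and fixed effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-effects estimators of heritability can handle many more variants $p$ than individuals $n$, but they are biased when the effects depend on linkage disequilibrium (LD). Fixed-effects estimators allow any effects, but they need the LD matrix once $p$ is much larger than $n$. We determine what is possible between these extremes. Let the covariance of the effects range over any linear space of dimension $m$, and let $N=n(n+1)/2$. For polygenic traits and designs with a smooth density, the genetic similarity matrix closest to the identity attains the known-LD rate $\sqrt{n+p}/n$ whenever $m/N$ stays below one, uniformly over all LD matrices. For Gaussian designs with $n\ll p\ll n^2$, the conditional minimax mean squared error in the hardest such model is asymptotically $p/(N-m)$, and it does not vanish once $m/N$ exceeds one. The classical requirement $p<n$ is the special case in which the covariance is unrestricted. For discrete genotypes and effects of any sparsity, a second estimator allows arbitrary effects within blocks of $d$ variants, provided that different blocks are independent and centered. Under leverage bounds it is consistent when $(n+p)d\ll n^2$, up to logarithms, and this range is optimal up to logarithms. Both estimators have finite-sample confidence intervals.

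## 1 Introduction

### 1.1 Background and motivation

Heritability is the share of the variance of a trait that genotypes explain. In genome-wide association studies (GWAS) it is estimated from a linear model whose predictors are numerous and strongly correlated. The locations, sizes and directions of the effects may all be related to this correlation, and an estimator that assumes the wrong relation is biased.

Wang and Lin (2026) approach the problem through a weighted similarity matrix $S=XWX^{\top}$, with $W$ computed from the genotypes $X$. Their SMILE framework aims at robustness to the genetic architecture without estimating the precision matrix, and at a single treatment of random and fixed effects. Its consistency rests on a condition that decouples the effects from the spectrum of $S$. For arbitrary effects, they verify this condition when $W$ is the true precision matrix or when $X$ has rank below $n$.

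Some restriction is unavoidable, because arbitrary effects and unknown LD make consistent estimation impossible for $p\ge n^{1+c}$ (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). The question raised by the similarity approach is therefore quantitative. How much freedom in the effects can a data-dependent similarity absorb when nothing is known about LD, and at what cost in variance?

### 1.2 Problem formulation and definition

We observe $y=X\beta+\varepsilon\in\mathbb R^n$. The rows $x_i\in\mathbb R^p$ of $X$ are independent and identically distributed, with mean zero and unknown covariance $\Sigma$. The genetic variance in the population and in the sample are
$$
\theta^2=\beta^{\top}\Sigma\beta,\qquad \theta_n^2=\|X\beta\|^2/n .
$$
When $\beta$ is independent of $X$, the second is an average of $n$ independent terms with mean $\theta^2$, given $\beta$. Dividing by $\|y\|^2/n$ converts genetic variance to heritability.

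We describe what is assumed about the effects by a fixed linear space $\mathcal L$ of symmetric $p\times p$ matrices:
$$
\Gamma=\mathrm E[\beta\beta^{\top}\mid X]\in\mathcal L,\qquad m=\dim\mathcal L. \tag{1.1}
$$
Within $\mathcal L$, the matrix $\Gamma$ may depend on $\Sigma$ and on $X$ in any way. The following choices lead from random to fixed effects.

| $\mathcal L$ | $m$ | Effects allowed |
|---|---|---|
| multiples of $I_p$ | $1$ | homogeneous random effects |
| diagonal matrices | $p$ | any locations and sizes, uncorrelated directions |
| block diagonal, blocks of size $d$ | $p(d+1)/2$ | anything within a block, uncorrelated blocks |
| all symmetric matrices | $p(p+1)/2$ | fixed effects |

The blocks here restrict only the effects. Genotypes in different blocks may be correlated arbitrarily.

### 1.3 Related literature and challenges

*Random-effects modeling:* The homogeneous model of Yang et al. (2010) has been refined by LD weights (Speed et al., 2012) and by a few strata of variants (Yang et al., 2015). Jiang et al. (2016) and Hu and Li (2022) prove robustness to the effect distribution for independent variants. Azriel et al. (2025) study summary-statistic estimators under identically distributed effects and weak LD. Gal et al. (2026) compute the exact bias caused by omitted variance components and observe that superfluous ones cause none. Enlarging the model thus removes bias, and the issue is what happens to the variance when the components outnumber the individuals.

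*Fixed-effects modeling:* With $\Sigma$ known, whitening gives the optimal rate $\sqrt{n+p}/n$ (Dicker, 2014; Verzelen and Gassiat, 2018; see also Ma and Dicker, 2019). With $\Sigma$ unknown, residual-based methods need $p<n$ (Hou et al., 2019; Kline et al., 2020). Polynomial approximation extends consistency only to $p=n^{1+o(1)}$ (Kong and Valiant, 2018). For linear functionals, Lu (2026) shows that the parametric rate is already lost when $p/n$ tends to a constant above one.

*Quadratic counts of parameters:* It is familiar from covariance sketching that $n$ measurements can identify of order $n^2$ parameters (Romero et al., 2015). Quantitative results exist for diagonal $\mathcal L$ and independent isotropic columns, in activity detection (Fengler et al., 2021) and in ellipsoid fitting (Bandeira et al., 2024). The challenge here is that $\mathcal L$ and $\Sigma$ are arbitrary, so the normal equations can be singular or arbitrarily ill-conditioned.

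### 1.4 Overview of the framework and contributions

Our main finding is that the degrees of freedom available for modeling the effects are the $N=n(n+1)/2$ entries of the outcome similarity $yy^{\top}$.

First, we choose $W\in\mathcal L$ to bring $XWX^{\top}$ as close as possible to the identity. Theorem 1 shows that, for polygenic traits, the resulting estimator has the known-LD rate for every $\Sigma$ and every $\mathcal L$ with $m\le(1-\eta)N$. The estimator is classical: it is the MINQUE of Rao (1971) with identity weight, or multi-component regression in the manner of Haseman and Elston (1972). The bound on its variance is new. It comes from an exact integration-by-parts identity, in the spirit of Haff (1979), which avoids the normal equations altogether.

Second, Theorem 2 shows that neither the threshold $m=N$ nor the constant in the variance can be improved by any estimator.

Third, we treat discrete genotypes, unequal noise variances and concentrated effects. Theorems 3 and 4 show that blocks of arbitrary effects can be accommodated up to size $d\approx n^2/p$ and no further. The estimator solves a convex program, as in Juditsky and Nemirovski (2020). As in Javanmard and Montanari (2014), the unknown $\Sigma$ appears only in a feasible point used in the proof.

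### 1.5 Organization and notation

Section 2 introduces the projected similarity estimator and bounds its error. Section 3 gives the minimax risk, Section 4 treats discrete genotypes, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

The space $\mathbb S_n$ of symmetric $n\times n$ matrices has dimension $N$, inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and norm $\|\cdot\|_F$. We write $\|\cdot\|$ for the Euclidean and operator norms, $A^+$ for the Moore–Penrose inverse and $\preceq$ for the semidefinite order. The letters $c$ and $C$ denote positive constants whose values may change between occurrences.

## 2 The projected similarity framework

### 2.1 Estimating equations

Let $\mathcal S=\{XWX^{\top}:W\in\mathcal L\}$ be the space of similarity matrices that the model can produce. Define
$$
S=\operatorname*{argmin}_{S'\in\mathcal S}\|I_n-S'\|_F,\qquad R=I_n-S,\qquad D=\operatorname{tr}R=\|R\|_F^2 . \tag{2.1}
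$$
The weight matrix behind $S$ need not be semidefinite. Since $R$ is orthogonal to $\mathcal S$,
$$
\mathrm E\big[\operatorname{tr}\{R\,X\beta\beta^{\top}X^{\top}\}\mid X\big]=\operatorname{tr}(RS)=0
$$
under every effect distribution satisfying (1.1). The moment condition of Wang and Lin (2026) therefore holds exactly with test matrix $R$. When $D>0$, it yields the estimators
$$
\widehat\sigma^2=\frac{y^{\top}Ry}{D},\qquad \widehat\theta^2=\frac{\|y\|^2}{n}-\widehat\sigma^2 \tag{2.2}
$$
of the noise variance and the genetic variance.

For $\mathcal L=\mathbb S_p$ we may take $W=(X^{\top}X)^+$, and (2.2) is the decorrelated SMILE estimator. For diagonal $\mathcal L$, the normal equations of (2.1) are an unconstrained, genome-wide version of the weighting equations of Speed et al. (2012). For block-diagonal $\mathcal L$, all blocks are weighted jointly, which accounts for the correlation between them.

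In this section and the next we suppose that, given $X$, the vectors $\beta\sim N(0,\Gamma)$ and $\varepsilon\sim N(0,\sigma^2I_n)$ are independent, with
$$
\Gamma\in\mathcal L,\qquad V=X\Gamma X^{\top}+\sigma^2I_n\preceq KI_n . \tag{2.3}
$$
The bound on $V$ expresses polygenicity. For a Gaussian design and nonrandom $\Gamma$, it holds with high probability when $\sigma^2$, $\operatorname{tr}(\Gamma\Sigma)$ and $n\|\Sigma^{1/2}\Gamma\Sigma^{1/2}\|$ are bounded. Section 4 removes it for block models.

**Lemma 1.** *Suppose that (2.3) holds and $D>0$. Given $X$, the estimator $\widehat\sigma^2$ is unbiased with variance at most $2K^2/D$, and for every $t>0$,*
$$
\mathrm P\Big(|\widehat\sigma^2-\sigma^2|>2K\sqrt{t/D}+2Kt\|R\|/D\ \Big|\ X\Big)\le2e^{-t}.
$$
*Moreover, $\mathrm E[(\|y\|^2/n-\sigma^2-\theta_n^2)^2\mid X]\le2K^2/n$.*

Lemma 1 gives a confidence interval computable from $X$ and $K$. Normality is not essential for the variance bound. If $\beta$ and $\varepsilon$ are linear functions of independent standardized variables with fourth moments at most $\kappa$, the factor $2$ becomes $\max(2,\kappa-1)$.

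### 2.2 The statistical property of the projected similarity estimator

It remains to show that $D$ is large, that is, that no similarity matrix in the model comes close to the identity.

**Assumption 1.** The design is $X=ZB$, where $B$ is an arbitrary nonrandom $r\times p$ matrix. The entries of $Z$ are independent, with mean zero, variance one and a common positive, continuously differentiable density $f$ such that $J=\int(1+z^2)f'(z)^2/f(z)\,dz<\infty$.

Here $\Sigma=B^{\top}B$ is unrestricted. For a Gaussian design one can take $r=\operatorname{rank}\Sigma\le p$.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\mathcal L$ be any space of dimension $m\le N-6$. Then $D>0$ almost surely, and*
$$
\mathrm E\frac1D\le CJ\,\frac{n^2(n+r)}{(N-m)^2}. \tag{2.4}
$$
*If $Z$ is Gaussian, then*
$$
\mathrm E\frac2D\le\Big(1+\frac{C}{\sqrt{N-m}}\Big)\frac{\big(\sqrt{n+1}+\sqrt{\max(r,n+1)}\big)^2}{N-m}. \tag{2.5}
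$$
*The constant $C$ is universal.*

The bounds involve $\Sigma$ only through $r$, and $\mathcal L$ only through its dimension. The individual variance components need not be estimable, or even identifiable.

**Corollary 1.** *Suppose that Assumption 1 holds with $r\le p$ and that (2.3) holds. If $m\le(1-\eta)N$ for a fixed $\eta>0$, then for large $n$,*
$$
\mathrm E(\widehat\theta^2-\theta_n^2)^2\le\frac{CJK^2}{\eta^2}\,\frac{n+p}{n^2}.
$$
*In particular, this holds for unrestricted covariances within blocks of size at most $d$ whenever $p(d+1)\le(1-\eta)n^2$.*

To interpret the constant in (2.5), let $p\gg n$ and $V\approx I_n$. The whitened moment estimator, which needs $\Sigma$, has variance about $2p/n^2$ (Dicker, 2014). Without $\Sigma$, the variance of (2.2) is asymptotically at most
$$
\frac{2p}{n^2}\cdot\frac1{1-m/N}.
$$
Thus $o(n^2)$ variance components cost nothing to first order. For scale, take the $593{,}300$ variants and the LD blocks, of size at most $7443$, used in the simulations of Wang and Lin (2026). With $n=350{,}000$, a free covariance matrix in every block uses fewer than $4\%$ of the $N$ degrees of freedom.

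## 3 Minimax risk and the sharp threshold

Normalize $K=1$. For a given design, let
$$
\mathcal R(X,\mathcal L)=\inf_T\ \sup_{(\Gamma,\sigma^2)}\mathrm E\big[(T-\sigma^2)^2\mid X\big],
$$
where $T$ ranges over all estimators and the supremum is over model (2.3). Let $\mathcal R(n,p,m)$ be the supremum of $\mathrm E\,\mathcal R(X,\mathcal L)$ over all spaces $\mathcal L$ of dimension $m$ and all Gaussian designs.

**Theorem 2.** *Suppose that $p/n\to\infty$, $p/n^2\to0$, $m\ge1$ and $m/N\to\mu\in[0,\infty)$.*

*(i) If $\mu<1$, then*
$$
\mathcal R(n,p,m)=\{1+o(1)\}\frac{p}{N-m},
$$
*and the estimator (2.2) attains this risk.*

*(ii) If $\mu>1$, then $\liminf\mathcal R(n,p,m)>0$.*

*The same statements hold with $\theta_n^2$ as the target.*

The transition is abrupt. Below the threshold, a larger model changes only the constant in the risk. Above it, consistency is lost, and no intermediate rate appears for any fixed $\mu\ne1$. For unrestricted effects, $m<N$ is the same inequality as $p<n$, so the familiar limit of least squares is one instance of this threshold.

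In Theorem 2 the least favorable $\Gamma$ depends on the observed genotypes. The next result shows that the threshold does not move when $\Gamma$ must be a population parameter. It is a version, with sharp constant, of Theorem 3 of Kong and Valiant (2018).

**Proposition 1.** *Fix $\eta>0$ and let $q=\lceil(1+\eta)n\rceil\le p$. Let $\mathcal L$ consist of the symmetric matrices supported on the first $q$ variants, so that $m/N\to(1+\eta)^2$. There is a constant $t=t(\eta)>0$ with the following property. For every estimator $T(X,y)$, there are a Gaussian design and a nonrandom pair $(\Gamma,\sigma^2)$ with $\Gamma\in\mathcal L$ such that*
$$
\mathrm P(V\preceq I_n)\ge1-e^{-n/2}\quad\text{and}\quad \mathrm P(|T-\sigma^2|\ge t/2)\ge1/4 .
$$

In summary, with unknown LD every model with asymptotically fewer than $N$ parameters can be fitted, while some models with slightly more cannot.

## 4 Estimation for discrete genotypes and concentrated effects

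Allele counts have no density, and many traits have a few large effects. For block models, both features can be handled at some cost in the rate.

### 4.1 Block-calibrated similarity matrix

Partition $X=(X_{(1)},\dots,X_{(M)})$ into blocks of at most $d$ variants, and partition $\beta$ accordingly. Let $a_k^2=\|X_{(k)}\beta_{(k)}\|^2/n$ be the local genetic variance of block $k$.

**Assumption 2.** Given $X$, the vectors $\beta_{(1)},\dots,\beta_{(M)}$ are independent, all but at most one have mean zero, and $\mathrm E[(\sum_ka_k^2)^2\mid X]\le K^2$. Given $(X,\beta)$, the errors $\varepsilon_i$ are independent, with mean zero and variances at most $K$.

Any effect vector with $\sum_ka_k^2\le K$ qualifies once each block is multiplied by an independent random sign. A single variant may carry all the heritability, and the noise variance may differ between individuals.

Let $P_k$ be the projection onto the column space of $X_{(k)}$. The block-weighted SMILE similarity is proportional to $\sum_kP_k$. We instead choose a matrix that acts like $I_n/n$ on every pair of blocks. For symmetric $A$ with zero diagonal, put
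$$
\delta(A)=\max\Big\{n\max_{k,l}\|P_k(A-I_n/n)P_l\|,\ \sqrt n\max_k\|AP_k\|,\ \|A\|_F\Big\}. \tag{4.1}
$$
Let $\widehat A$ minimize this convex function, and set
$$
\delta=\delta(\widehat A),\qquad \widetilde\theta^2=y^{\top}\widehat Ay .
$$
There is no tuning parameter, and $\delta\le\delta(0)\le1$. The zero diagonal removes the bias from unequal noise variances, as in Kline et al. (2020).

**Lemma 2.** *Under Assumption 2, for every matrix $X$,*
$$
\mathrm E[(\widetilde\theta^2-\theta_n^2)^2\mid X]\le12K^2\delta^2 .
$$
*Hence $\widetilde\theta^2\pm K\delta\sqrt{12/\alpha}$ covers $\theta_n^2$ with conditional probability at least $1-\alpha$.*

### 4.2 The admissible block size

The population enters only through its leverages. Let $\Sigma_{(k)}$ be the covariance of block $k$ and let $r=\operatorname{rank}\Sigma\ge1$. Define
$$
\bar d=\operatorname{ess\,sup}\max_kx_{(k)}^{\top}\Sigma_{(k)}^+x_{(k)},\qquad
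\bar p=\operatorname{ess\,sup}x^{\top}\Sigma^+x,\qquad
p_*=\min(\bar p,\,r\bar d),
$$
where $x$ is a generic row of $X$.

**Theorem 3.** *Let $n\ge2$, and let the rows of $X$ be drawn independently from any distribution with $\bar d<\infty$. Put*
$$
\gamma_n=\log(2np)\,\frac{\sqrt{(n+p_*)\bar d}}{n}.
$$
*Then $\mathrm E\delta^2\le C\gamma_n^2$ for a universal constant $C$. Under Assumption 2, it follows that*
$$
\mathrm E(\widetilde\theta^2-\theta_n^2)^2\le CK^2\gamma_n^2,
$$
*and $\widetilde\theta^2-\theta^2=O_p(K\gamma_n)$ whenever $\gamma_n\to0$.*

**Corollary 2.** *Suppose that $|x_{ij}|\le2$, as for centered allele counts.*

*(i) If $d=1$ and every variant has variance at least $v$, then $\gamma_n\le4v^{-1}\log(2np)\sqrt{n+p}/n$.*

*(ii) If $\Sigma\succeq vI_p$, then $\gamma_n\le4v^{-1}\log(2np)\sqrt{(n+p)d}/n$ for every $d$.*

Indeed, $\bar d\le4d/v$ and $p_*\le4p/v$ in both cases. Part (i) places no condition on the joint distribution of common variants, so it allows singular LD. Neither part bounds the largest eigenvalue of $\Sigma$, so both allow long-range LD and admixture in the genotypes.

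For $p\ge n$, part (ii) gives consistency when $pd\log^2p=o(n^2)$. Slightly beyond this range, heritability cannot be identified from the observed design, even without LD.

**Theorem 4.** *Let $X$ have independent entries uniform on $\{-1,1\}$, and let all blocks have size $d$, where $2\le d\le n$. Suppose that $n\to\infty$ and $pd\ge C_0n^2\log n$ for a sufficiently large universal constant $C_0$. With probability tending to one, $X$ admits two distributions of $(\beta,\varepsilon)$ that satisfy Assumption 2 with $K=1$ and give exactly the same distribution of $y$. Under the first, $\varepsilon=0$. Under the second, $\varepsilon\sim N(0,I_n/2)$ and $\mathrm E[\theta_n^2\mid X]=o_p(1)$.*

The first distribution has heritability one, and the second has heritability tending to zero. In summary, the condition $pd\ll n^2$ connects the random-effects range $p\ll n^2$ at $d=1$ with the fixed-effects range $p\ll n$ at $d=p$.

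## 5 Discussion

A similarity matrix computed from the sample alone can absorb an effect model with nearly as many parameters as there are pairs of individuals. Within this range, no information about LD is needed for polygenic traits. For common variants, the dependence of effect sizes and locations on LD costs at most a logarithmic factor at any sparsity. The impossibility results for fixed effects therefore depend on effect directions being coordinated across many variants.

Several questions remain. Theorem 1 needs a density, and we do not know whether it holds for discrete designs with arbitrary $\mathcal L$. For block models, the threshold is located only up to logarithms. The lower bounds in Theorems 2 and 4 let the effect distribution depend on $X$. When it cannot, Proposition 1 recovers the threshold of Theorem 2, but not the factor $(1-m/N)^{-1}$.

Our assumptions exclude environmental confounding, because the noise is centered given the genotypes. Assumption 2 also excludes genome-wide alignment of effect directions with LD, such as assortative mating produces. Finally, both estimators can be computed in polynomial time, but we have not developed a biobank-scale implementation or carried out numerical studies.

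# Supplementary Material

## A Proofs of main theorems and lemmas

### A.1 Proof of Lemma 1

Given $X$, the estimator $\widehat\sigma^2$ has the distribution of $\zeta^{\top}H\zeta$, where $\zeta\sim N(0,I_n)$ and $H=V^{1/2}RV^{1/2}/D$. Since $R$ is orthogonal to $X\Gamma X^{\top}$, we have $\operatorname{tr}H=\sigma^2$. Also $\|H\|_F\le K/\sqrt D$ and $\|H\|\le K\|R\|/D$. The variance is $2\|H\|_F^2$, and the tail bound follows from (C.1).

For the last claim, write
$$
\|y\|^2/n-\sigma^2-\theta_n^2=2\varepsilon^{\top}X\beta/n+(\|\varepsilon\|^2/n-\sigma^2).
$$
The two terms are uncorrelated, so the second moment is at most $\{4\sigma^2(K-\sigma^2)+2\sigma^4\}/n\le2K^2/n$. ∎

### A.2 Proof of Theorem 1

We have $\mathcal S=ZLZ^{\top}$, where $L=B\mathcal LB^{\top}$ is a nonrandom subspace of $\mathbb S_r$ of dimension at most $m$. Lemma 3 in Section B shows that, for every continuously differentiable $\psi$ on $[0,n]$,
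$$
\mathrm E\Big[\psi(D)\big\{2\nu+(n+1)D+\langle R,\Lambda\rangle-2\chi\big\}\Big]=4\,\mathrm E\big[\psi'(D)(\operatorname{tr}R^3-D)\big]. \tag{A.1}
$$
Here $\nu=N-\dim\mathcal S$ is almost surely constant, $|\chi|\le\sqrt{2\nu(n+1)D}$, and $\Lambda$ is the symmetric part of $s(Z)Z^{\top}-rI_n$, with $s=-f'/f$ applied entrywise.

Fix $\tau>0$ and put $Y=(D+\tau)^{-1/2}$. We use repeatedly that $Y\sqrt D\le1$ and $|\operatorname{tr}R^3|\le D^{3/2}$.

**Step 1: general density.** Each entry of $s(Z)Z^{\top}-rI_n$ is a sum of $r$ independent centered terms of variance at most $J$. On the diagonal this uses $\mathrm E[Z_{11}s(Z_{11})]=1$, which is (B.1) with $\phi=1$. Hence $\mathrm E\|\Lambda\|_F^2\le Jn^2r$, and the Cauchy–Schwarz inequality also gives $J\ge1$.

Take $\psi(D)=Y^2$ in (A.1) and drop the nonnegative term $(n+1)D$. This gives
$$
2\nu\,\mathrm EY^2\le\mathrm E\big[Y\|\Lambda\|_F\big]+2\sqrt{2\nu(n+1)}\,\mathrm EY+4\,\mathrm EY^2+4\,\mathrm EY .
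$$
By the Cauchy–Schwarz inequality,
$$
(2\nu-4)(\mathrm EY^2)^{1/2}\le n\sqrt{Jr}+2\sqrt{2\nu(n+1)}+4 .
$$
Since $6\le N-m\le\nu\le n^2$, letting $\tau\downarrow0$ proves (2.4). In particular $D>0$ almost surely.

**Step 2: Gaussian density.** Replace $L$ by $L+\mathbb RI_r$. This can only decrease $D$, and it leaves $\nu\ge N-m-1\ge5$. Now $\Lambda=ZZ^{\top}-rI_n$ and $ZZ^{\top}\in\mathcal S$, so $\langle R,\Lambda\rangle=-rD$. Taking $\psi(D)=Y^4$ in (A.1) gives
$$
(2\nu-8)\,\mathrm EY^4\le(r-n-1)_+\,\mathrm EY^2+\big\{2\sqrt{2\nu(n+1)}+8\big\}\mathrm EY^3 .
$$
Let $w=(\mathrm EY^4)^{1/4}$ and $u=\sqrt{2\nu}\,w$. Use $\mathrm EY^2\le w^2$ and $\mathrm EY^3\le w^3$, and divide by $w^2$. With $\kappa=1+C\nu^{-1/2}$ we obtain
$$
u^2\le\kappa^2(r-n-1)_++2\kappa\sqrt{n+1}\,u .
$$
Therefore $u\le\kappa\{\sqrt{n+1}+\sqrt{\max(r,n+1)}\}$. Since $2\,\mathrm EY^2\le u^2/\nu$, letting $\tau\downarrow0$ proves (2.5). ∎

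### A.3 Proof of Theorem 2

The upper bound in (i) follows from Lemma 1 and (2.5) with $r=p$. By the last part of Lemma 1, the map $T\mapsto\|y\|^2/n-T$ changes the root mean squared error by at most $\sqrt{2/n}$ when passing between the two targets. This is negligible, so it suffices to prove the lower bounds for $\sigma^2$.

**Step 1: a random model.** Take $\Sigma=I_p$. Let $G_1,\dots,G_{m-1}$ be independent standard Gaussian vectors in the Euclidean space $\mathbb S_p$, independent of $X$. Let $\mathcal L$ be the span of these matrices and $I_p$, which has dimension $m$ almost surely. It suffices to bound from below the expectation of $\mathcal R(X,\mathcal L)$ over both $X$ and $\mathcal L$.

Put $S_0=XX^{\top}/p$, $Q=(XX^{\top})^{-1/2}X$ and $\Delta=S_0^{-1}-I_n$. Then
$$
\|S_0-I_n\|=O_p(\sqrt{n/p})=o_p(1),\qquad \mathrm E\|S_0-I_n\|_F^2=2N/p .
$$
The map $H\mapsto Q^{\top}HQ$ is an isometry from $\mathbb S_n$ into $\mathbb S_p$. Given $X$, the matrices $\widetilde G_a=QG_aQ^{\top}$ are therefore independent standard Gaussian vectors in $\mathbb S_n$, and they are independent of the remainders $G_a-Q^{\top}\widetilde G_aQ$.

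Let $\widehat\Delta=\sum_ac_a\widetilde G_a$ be the projection of $\Delta$ onto their span, with the coefficient vector $c$ of minimal norm. Define
$$
\dot\Gamma=\frac1p\Big(I_p+\sum_ac_aG_a\Big)\in\mathcal L,\qquad
\dot V=I_n-X\dot\Gamma X^{\top}=S_0^{1/2}(\Delta-\widehat\Delta)S_0^{1/2}.
$$

**Step 2: the size of the perturbation.** Rotation invariance in $\mathbb S_n$ and (C.2) give
$$
\mathrm E\big[\|\Delta-\widehat\Delta\|_F^2\mid X\big]=\frac{(N-m+1)_+}{N}\|\Delta\|_F^2,\qquad
\mathrm E\big[\|c\|^2\mid X\big]\le\frac{\|\Delta\|_F^2}{|N-m+1|-1}. \tag{A.2}
$$
Since $\mu\ne1$, it follows that $\|c\|=O_p(p^{-1/2})$.

Given $X$, the distribution of $\widehat\Delta$ is invariant under the orthogonal maps of $\mathbb S_n$ that fix $\Delta$. Hence $\widehat\Delta=b\Delta+b'U$, where $0\le b\le1$, $0\le b'\le\|\Delta\|_F\le\sqrt n\|\Delta\|$, and $U$ is uniform on the unit sphere of $\Delta^{\perp}$. Writing $U$ as a normalized Gaussian vector shows that $\|U\|=O_p(n^{-1/2})$. Thus $\|\widehat\Delta\|=o_p(1)$.

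Given $X$ and the $\widetilde G_a$, the matrix $\sum_ac_aG_a-Q^{\top}\widehat\Delta Q$ is distributed as $\|c\|(G-Q^{\top}QGQ^{\top}Q)$, with $G$ standard Gaussian in $\mathbb S_p$. Its norm is $O_p(\|c\|\sqrt p)=O_p(1)$. We conclude that
$$
p\|\dot\Gamma\|=O_p(1),\qquad\|\dot V\|=o_p(1). \tag{A.3}
$$

**Step 3: a one-dimensional submodel.** Fix $\kappa\in(0,1/4)$. For $|t|\le t_0\le1/4$, put
$$
\Gamma_t=\frac{1-\kappa}{2p}I_p-t\dot\Gamma,\qquad\sigma_t^2=\frac{1-\kappa}2+t .
$$
The corresponding covariance of $y$ is $V_t=\frac{1-\kappa}2(S_0+I_n)+t\dot V$. On the event
$$
\mathcal E=\big\{\|S_0-I_n\|\le\kappa,\ \|\dot V\|\le\kappa,\ p\|\dot\Gamma\|\le1/(4t_0)\big\},
$$
we have $\Gamma_t\succeq0$, $\sigma_t^2>0$ and $(1-2\kappa)I_n\preceq V_t\preceq I_n$. The path then lies in model (2.3).

If $\mu>1$, then $\widehat\Delta=\Delta$ and $\dot V=0$, so the distribution of $y$ does not depend on $t$. Hence $\mathcal R(X,\mathcal L)\ge t_0^2$ on $\mathcal E$. By (A.3), a small fixed $t_0$ gives $\mathrm P(\mathcal E)\ge1/2$ for large $n$. This proves (ii).

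If $\mu<1$, take $t_0=(p/n^2)^{1/4}\to0$, so that $\mathrm P(\mathcal E)\to1$. The Fisher information for $t$ is $\frac12\operatorname{tr}\{(V_t^{-1}\dot V)^2\}$. By (C.3), on $\mathcal E$ we have $\mathcal R(X,\mathcal L)\ge1/\mathcal I$, where
$$
\mathcal I=\frac{\|\dot V\|_F^2}{2(1-2\kappa)^2}+\frac{\pi^2}{t_0^2}.
$$
When $\|S_0-I_n\|\le\kappa$, we have $\|\dot V\|_F\le(1+\kappa)\|\Delta-\widehat\Delta\|_F$ and $\|\Delta\|_F\le\|S_0-I_n\|_F/(1-\kappa)$. Therefore (A.2) yields
$$
\mathrm E[\mathbf 1_{\mathcal E}\mathcal I]\le\frac{(1+\kappa)^2}{(1-\kappa)^2(1-2\kappa)^2}\cdot\frac{N-m+1}{p}+o(n^2/p).
$$
By the Cauchy–Schwarz inequality, $\mathrm E[\mathbf 1_{\mathcal E}/\mathcal I]\ge\mathrm P(\mathcal E)^2/\mathrm E[\mathbf 1_{\mathcal E}\mathcal I]$. Letting $n\to\infty$ and then $\kappa\downarrow0$ proves (i). ∎

### A.4 Proof of Proposition 1

Let $Z_1$, $Z_2$ and $Z_3$ be independent standard Gaussian matrices with $n$ rows and with $n$, $q-n$ and $p-q$ columns. For $\tau>0$ and an $n\times(q-n)$ matrix $\Theta$, consider the Gaussian design
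$$
X=(Z_1,\ Z_1\Theta+\tau Z_2,\ Z_3).
$$
Under the first hypothesis, $\beta=0$ and $\sigma^2=1/2$. Under the second,
$$
\beta=\tau^{-1}(-\Theta b,\,b,\,0),\qquad b\sim N\{0,tI/(q-n)\},\qquad\sigma^2=1/2-t,
$$
so that $X\beta=Z_2b$. For each $\Theta$, both covariances $\Gamma$ are nonrandom and lie in $\mathcal L$. Take $t\le1/4$ with $t(1+2/\sqrt\eta)^2\le1/2$. Then $V\preceq I_n$ whenever $\|Z_2\|\le\sqrt{q-n}+2\sqrt n$, which has probability at least $1-e^{-n/2}$.

Give $\Theta$ a standard Gaussian prior. Since $Z_1$ is almost surely invertible, the middle part of $X$ is, given $(Z_1,Z_2,Z_3,y)$, a nondegenerate Gaussian matrix shifted by $\tau Z_2$. As $\tau\downarrow0$, the joint distribution of $(X,y)$ therefore converges in total variation to a product, whose first factor is the same under both hypotheses.

The marginal distribution of $y$ is $N(0,I_n/2)$ under the first hypothesis. Under the second it is a mixture of $N(0,vI_n)$, with $v=1/2-t+\|b\|^2\ge1/4$. By convexity, the Kullback–Leibler divergence of the mixture from the first distribution is at most $Cn\,\mathrm E(v-1/2)^2\le Ct^2/\eta$.

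Choose $t=t(\eta)$ small, and then $\tau$ small. The two distributions of $(X,y)$ are then within total variation distance $1/2$. Hence the error probabilities of any test sum to at least $1/2$. Since the two values of $\sigma^2$ differ by $t$, the claim holds for some $\Theta$ and one of the hypotheses. ∎

### A.5 Proof of Lemma 2

Condition on $X$. Write $g_k=X_{(k)}\beta_{(k)}$, $g=\sum_kg_k$ and $H=\widehat A-I_n/n$. Then
$$
\widetilde\theta^2-\theta_n^2=g^{\top}Hg+2g^{\top}\widehat A\varepsilon+\varepsilon^{\top}\widehat A\varepsilon .
$$
The three terms are orthogonal in $L^2$ because $\widehat A$ has zero diagonal. By (4.1), $|g_k^{\top}Hg_l|\le\delta a_ka_l$ and $\|\widehat Ag_k\|\le\delta a_k$.

The sum $\sum_kg_k^{\top}Hg_k$ has $L^2$ norm at most $K\delta$. The variables $g_k^{\top}Hg_l$ with $k<l$ are mutually orthogonal, since for two distinct pairs some centered block occurs in exactly one of them. Hence
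$$
\mathrm E\Big(\sum_{k\ne l}g_k^{\top}Hg_l\Big)^2\le4\delta^2\,\mathrm E\sum_{k<l}a_k^2a_l^2\le2K^2\delta^2,
$$
and therefore
$$
\mathrm E(g^{\top}Hg)^2\le(1+\sqrt2)^2K^2\delta^2\le6K^2\delta^2. \tag{A.4}
$$
The second term has second moment at most $4K\sum_k\mathrm E\|\widehat Ag_k\|^2\le4K^2\delta^2$. The third has second moment at most $2K^2\|\widehat A\|_F^2\le2K^2\delta^2$. Summing proves the bound, and Markov's inequality gives the interval. ∎

### A.6 Proof of Theorem 3

We exhibit a good feasible matrix. The calculation is a moment bound for a matrix-valued U-statistic, of the kind studied by Minsker and Wei (2019).

Put $\lambda=\log(2np)$. Since $\delta\le1$, we may assume that
$$
\lambda^2(n+p_*)\bar d\le n^2. \tag{A.5}
$$
Write $x=B^{\top}z$, where $z\in\mathbb R^r$ and $\mathrm Ezz^{\top}=I_r$. Let the rows of $\Pi_k$ be an orthonormal basis for the span of the columns of $B$ in block $k$. Then $\|z\|^2\le\bar p$ and $\|\Pi_kz\|^2\le\bar d$ almost surely. Also $\max(r,\bar d)\le p_*$.

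Let $\mathbf Z$ be the $n\times r$ matrix of whitened rows, and put $\mathbf U_k=\mathbf Z\Pi_k^{\top}$. This matrix has the same column space as $X_{(k)}$. Let $Z$ and $Z'$ consist of two disjoint groups of $h=\lfloor n/2\rfloor$ rows of $\mathbf Z$, denoted $z_i$ and $z_j'$. Put $U_k=Z\Pi_k^{\top}$ and $U_k'=Z'\Pi_k^{\top}$, with rows $u_{ik}$ and $u'_{jk}$. Define
$$
G=ZZ'^{\top},\qquad A=\frac1{2h^2}\begin{pmatrix}0&G\\G^{\top}&0\end{pmatrix},
$$
adding a zero row and column if $n$ is odd. Then $A$ has zero diagonal and $\mathrm E\|A\|_F^2=r/(2h^2)$. In each use of (C.4) and (C.5) below, the logarithmic factor is at most $C\lambda$.

**Step 1: pairs of blocks.** Inequalities (C.5), (C.4) and (A.5) give
$$
\mathrm E\max_k\|U_k\|^2\le C(n+\lambda\bar d)\le Cn,\qquad
\mathrm E\max_{k,l}\|U_k^{\top}U_l/h-\Pi_k\Pi_l^{\top}\|^2\le C\lambda\bar d/n. \tag{A.6}
$$
The same bounds hold for $U_k'$, and for $\mathbf U_k$ with $n$ in place of $h$.

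**Step 2: variance terms.** Put
$$
\Omega_k=\sum_{i,j}G_{ij}^2u_{ik}u_{ik}^{\top},\qquad\Omega_k'=\sum_{i,j}G_{ij}^2u'_{jk}u_{jk}'^{\top}.
$$
These two families have the same distribution. We claim that
$$
\mathrm E\max_k\|\Omega_k\|+\bar d\,\mathrm E\|G\|^2\le Cn^2p_*. \tag{A.7}
$$
Each term is at most $\bar d\,\mathrm E\|G\|_F^2=\bar dh^2r$, which settles the case $p_*=r\bar d$.

If $p_*=\bar p$, then (C.5) gives $\mathrm E\|Z\|^2\le C(n+\lambda\bar p)$. Given $Z$, both $GG^{\top}$ and $\Omega_k$ are sums over $j$ of independent semidefinite matrices. Their summands have norms at most $\bar p\|Z\|^2$ and $\bar d\bar p\|Z\|^2$, respectively. Their conditional means are $hZZ^{\top}$ and $h\sum_i\|z_i\|^2u_{ik}u_{ik}^{\top}\preceq h\bar p\,U_k^{\top}U_k$. Thus (C.5) gives
$$
\mathrm E\|G\|^2\le C(n+\lambda\bar p)^2,\qquad
\mathrm E\max_k\|\Omega_k\|\le C\{n^2\bar p+\lambda\bar d\bar p(n+\lambda\bar p)\},
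$$
and (A.7) follows from (A.5).

**Step 3: averaging over $Z'$.** Given $Z$, the matrix $GU_l'$ is the sum of the independent matrices $\zeta_j=G_{\cdot j}u_{jl}'^{\top}$, each with mean $U_l$. They satisfy $\sum_j\zeta_j\zeta_j^{\top}\preceq\bar d\,GG^{\top}$ and $\sum_j\zeta_j^{\top}\zeta_j=\Omega_l'$. By (C.4), (A.6) and (A.7),
$$
\mathrm E\max_l\|GU_l'\|^2\le C\lambda n^2(n+p_*). \tag{A.8}
$$

Next put $\Psi_{kl}=\sum_i\|(GU_l')_{i\cdot}\|^2u_{ik}u_{ik}^{\top}$. This equals $(\sum_j\xi_j)^{\top}(\sum_j\xi_j)$, where
$$
\xi_j=\{\operatorname{diag}(G_{\cdot j})U_k\}\otimes u'_{jl}.
$$
Given $Z$, the $\xi_j$ are independent, and the mean of their sum has squared norm at most $h^2\bar d\|U_k\|^2$. Moreover,
$$
\sum_j\xi_j^{\top}\xi_j\preceq\bar d\,\Omega_k,\qquad\sum_j\xi_j\xi_j^{\top}\preceq\bar d\,I_h\otimes\Omega_l',
$$
where the second bound uses $\|\operatorname{diag}(G_{\cdot j})U_k\|_F^2\le\bar d\|G_{\cdot j}\|^2$. By (C.4),
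$$
\mathrm E\max_{k,l}\|\Psi_{kl}\|\le C\lambda n^2(n+p_*)\bar d. \tag{A.9}
$$

**Step 4: averaging over $Z$.** Given $Z'$, the matrix $U_k^{\top}GU_l'$ is the sum of the independent matrices $u_{ik}(GU_l')_{i\cdot}$, each with mean $U_k'^{\top}U_l'$. The two variance terms in (C.4) are at most $\|\Psi_{kl}\|$ and $\bar d\|GU_l'\|^2$. By (A.8) and (A.9),
$$
\mathrm E\max_{k,l}\|U_k^{\top}GU_l'/h^2-U_k'^{\top}U_l'/h\|^2\le C\gamma_n^2 .
$$
Combining this with (A.6), (A.8) and the symmetry between the two groups gives
$$
\mathrm E\Big[\max_{k,l}\|\mathbf U_k^{\top}(A-I_n/n)\mathbf U_l\|^2+\max_k\|A\mathbf U_k\|^2+\|A\|_F^2\Big]\le C\gamma_n^2. \tag{A.10}
$$

**Step 5: conclusion.** Let $\rho=\max_{k,l}\|\mathbf U_k^{\top}\mathbf U_l/n-\Pi_k\Pi_l^{\top}\|$. On the event $\rho\le1/2$, every vector of norm $\sqrt n$ in the range of $P_k$ equals $\mathbf U_kv$ with $\|v\|^2\le2$. On this event, $\delta^2$ is at most four times the bracket in (A.10). The complementary event has probability at most $C\lambda\bar d/n\le C\gamma_n^2$ by (A.6), and $\delta\le1$ there. Hence $\mathrm E\delta^2\le C\gamma_n^2$, and Lemma 2 gives the bound for $\theta_n^2$.

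Finally, put $v_k=\Pi_kB_{(k)}\beta_{(k)}$. Then
$$
\theta_n^2-\theta^2=\sum_{k,l}v_k^{\top}(\mathbf U_k^{\top}\mathbf U_l/n-\Pi_k\Pi_l^{\top})v_l .
$$
When $\rho\le1/2$, each term is at most $2\rho a_ka_l$ in absolute value. The argument for (A.4) bounds the conditional second moment of the sum by $24K^2\rho^2$. Since $\rho=O_p(\gamma_n)$, the claim for $\theta^2$ follows. ∎

### A.7 Proof of Theorem 4

Call block $k$ *good* if $\|X_{(k)}\|\le C_1\sqrt n$, where the universal constant $C_1$ is chosen so that this fails with probability at most $e^{-n}$. Define a semidefinite operator on $\mathbb S_n$ by
$$
\mathcal T(H)=\sum_{k\ \mathrm{good}}X_{(k)}X_{(k)}^{\top}HX_{(k)}X_{(k)}^{\top}.
$$
Its summands are independent and have norm at most $C_1^4n^2$.

The off-diagonal entries alone give $\mathrm E\|X_{(k)}^{\top}HX_{(k)}\|_F^2\ge d(d-1)\|H\|_F^2$. Restricting to good blocks removes at most $n^4e^{-n}\|H\|_F^2$, because $\|X_{(k)}\|^2\le n^2$. For large $n$, the smallest eigenvalue of $\mathrm E\mathcal T$ is therefore at least $M\{d(d-1)-1\}\ge pd/4$. By (C.6),
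$$
\mathrm P\{\lambda_{\min}(\mathcal T)\le pd/8\}\le N\exp(-c\,pd/n^2)\to0
$$
if $C_0$ is large enough.

Let $\Delta=I_n-XX^{\top}/p$, so that $\mathrm E\|\Delta\|_F^2\le n^2/p$. On the event $\lambda_{\min}(\mathcal T)>pd/8$, let $\Gamma'$ be block diagonal, with block $X_{(k)}^{\top}\mathcal T^{-1}(\Delta)X_{(k)}$ for good $k$ and zero otherwise. Then
$$
X\Gamma'X^{\top}=\Delta,\qquad\|\Gamma'\|_F^2=\langle\Delta,\mathcal T^{-1}\Delta\rangle\le8\|\Delta\|_F^2/(pd).
$$
The positive and negative parts $\Gamma'_+$ and $\Gamma'_-$ are block diagonal and supported on good blocks. Hence
$$
n^{-1}\operatorname{tr}(X\Gamma'_\pm X^{\top})\le C_1^2\sqrt p\,\|\Gamma'\|_F=O_p(n/\sqrt{pd})=o_p(1).
$$

Under the first distribution, take $\beta\sim N\{0,(I_p/p+\Gamma'_+)/2\}$ and $\varepsilon=0$. Under the second, take independent $\beta\sim N(0,\Gamma'_-/2)$ and $\varepsilon\sim N(0,I_n/2)$. Since
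$$
X(I_p/p+\Gamma'_+)X^{\top}=I_n+X\Gamma'_-X^{\top},
$$
the two distributions of $y$ agree. In both cases the blocks are independent and centered, and
$$
\mathrm E\Big[\Big(\sum_ka_k^2\Big)^2\Bigm|X\Big]\le3\Big(\mathrm E\Big[\sum_ka_k^2\Bigm|X\Big]\Big)^2\le3/4+o_p(1).
$$
Thus Assumption 2 holds with $K=1$ with probability tending to one. Under the second distribution, $\mathrm E[\theta_n^2\mid X]=\operatorname{tr}(X\Gamma'_-X^{\top})/(2n)=o_p(1)$. ∎

## B Proof of the auxiliary lemma

For $F\in\mathbb S_n$, let $T_F$ be the self-adjoint operator $H\mapsto FH+HF$ on $\mathbb S_n$. Note that $T_FH=T_HF$. We write $\operatorname{Tr}$ for the trace of an operator on $\mathbb S_n$.

**Lemma 3.** *Let $Z$ be as in Assumption 1 and let $L$ be a subspace of $\mathbb S_r$. Let $\mathcal P$ be the orthogonal projection onto $\mathcal S=ZLZ^{\top}$, and let $\mathcal P^{\perp}$ be the complementary projection. Put*
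$$
R=\mathcal P^{\perp}I_n,\qquad D=\operatorname{tr}R,\qquad\nu=\operatorname{Tr}\mathcal P^{\perp},\qquad\chi=\operatorname{Tr}(\mathcal P^{\perp}T_R).
$$
*Then $\nu$ is almost surely constant, $|\chi|\le\sqrt{2\nu(n+1)D}$, and (A.1) holds.*

*Proof.* The dimension of $\mathcal S$ is the rank of a matrix whose entries are polynomials in $Z$, so it equals its maximal value almost surely.

If $R$ has eigenvalues $\rho_i$, then $T_R$ has eigenvalues $\rho_i+\rho_j$ for $i\le j$. Since $\sum_i\rho_i=\sum_i\rho_i^2=D$,
$$
\operatorname{Tr}T_R=(n+1)D,\qquad\operatorname{Tr}T_R^2\le2(n+1)D .
$$
The bound on $\chi$ follows from the Cauchy–Schwarz inequality.

Let $\partial_F$ denote the derivative at $t=0$ along the flow $Z\mapsto e^{tF}Z$. This flow carries $\mathcal S$ to $e^{tT_F}\mathcal S$. It preserves the dimension, so the corresponding projection $\mathcal P_t$ is smooth in $t$. Differentiating $\mathcal P_te^{tT_F}\mathcal P=e^{tT_F}\mathcal P$ gives $(\partial_F\mathcal P)\mathcal P=\mathcal P^{\perp}T_F\mathcal P$. Adding the adjoint and using $\mathcal P_t^2=\mathcal P_t$, we find
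$$
\partial_F\mathcal P=\mathcal P^{\perp}T_F\mathcal P+\mathcal PT_F\mathcal P^{\perp}.
$$
Apply this to $I_n$, and then take the inner product with $I_n$. This gives
$$
\partial_FR=-2\mathcal P^{\perp}F+(\mathcal P^{\perp}-\mathcal P)T_RF,\qquad\partial_FD=4\langle R^2-R,F\rangle .
$$
For fixed $n$ and $F$, these derivatives are bounded uniformly in $Z$ and $L$, because $\|R\|_F\le\sqrt n$. For an orthonormal basis $F_1,\dots,F_N$ of $\mathbb S_n$, they yield
$$
\sum_a\langle F_a,\partial_{F_a}R\rangle=-2\nu+2\chi-(n+1)D,\qquad
\sum_a\langle F_a,R\rangle\,\partial_{F_a}D=4(\operatorname{tr}R^3-D).
$$

It remains to integrate by parts. If $f_0$ is the joint density of $Z$, then $e^{tF}Z$ has density $f_t(z)=f_0(e^{-tF}z)\exp(-t\,r\operatorname{tr}F)$, and $\partial_tf_t(z)=\langle F,\Lambda(e^{-tF}z)\rangle f_t(z)$. Since $\Lambda$ is integrable, Fubini's theorem gives, for bounded measurable $\phi$,
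$$
\mathrm E\phi(e^{tF}Z)-\mathrm E\phi(Z)=\int_0^t\mathrm E\big[\phi(e^{uF}Z)\langle F,\Lambda(Z)\rangle\big]\,du .
$$
If $\phi$ also has a bounded derivative along the flow, dominated convergence gives
$$
\mathrm E\,\partial_F\phi=\mathrm E\big[\phi\,\langle F,\Lambda\rangle\big]. \tag{B.1}
$$
Apply (B.1) with $F=F_a$ and $\phi=\psi(D)\langle F_a,R\rangle$, and sum over $a$. The result is
$$
\mathrm E\big[\psi(D)\{-2\nu+2\chi-(n+1)D\}+4\psi'(D)(\operatorname{tr}R^3-D)\big]=\mathrm E\big[\psi(D)\langle R,\Lambda\rangle\big],
$$
which is (A.1). ∎

## C Preliminary probability and random matrix results

*Gaussian quadratic forms* (Boucheron et al., 2013). For symmetric $H\neq0$ and a standard Gaussian vector $\zeta$,
$$
\mathrm P\big(|\zeta^{\top}H\zeta-\operatorname{tr}H|>2\|H\|_F\sqrt t+2\|H\|t\big)\le2e^{-t}. \tag{C.1}
$$

*Norms of random matrices* (Vershynin, 2018). An $a\times b$ standard Gaussian matrix $G$ satisfies $\mathrm P(\|G\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$, and $\|GG^{\top}/b-I_a\|=O_p(\sqrt{a/b})$ for $a\le b$. A matrix of independent signs has norm at most $C(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$. A standard Gaussian vector in $\mathbb S_a$ has operator norm $O_p(\sqrt a)$. For $|a-b|\ge2$, the formula for the inverse Wishart mean gives
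$$
\mathrm E\|G^+\|_F^2=\frac{\min(a,b)}{|a-b|-1}. \tag{C.2}
$$

*The van Trees inequality* (Gill and Levit, 1995). In a smooth model indexed by $t\in[-t_0,t_0]$ with Fisher information at most $I_0$, every estimator $T$ satisfies
$$
\sup_t\mathrm E_t(T-t)^2\ge(I_0+\pi^2/t_0^2)^{-1}. \tag{C.3}
$$

*Matrix moment inequalities* (Tropp, 2016). Let the families $(\zeta_{ia})_{a\le q}$ be independent over $i$, with all matrices of size at most $b\times b$. Then
$$
\mathrm E\max_a\Big\|\sum_i(\zeta_{ia}-\mathrm E\zeta_{ia})\Big\|^2\le C\log(2qb)\,\mathrm E\max_a\Big(\Big\|\sum_i\zeta_{ia}\zeta_{ia}^{\top}\Big\|+\Big\|\sum_i\zeta_{ia}^{\top}\zeta_{ia}\Big\|\Big). \tag{C.4}
$$
If the matrices are positive semidefinite, then
$$
\mathrm E\max_a\Big\|\sum_i\zeta_{ia}\Big\|\le C\max_a\Big\|\sum_i\mathrm E\zeta_{ia}\Big\|+C\log(2qb)\,\mathrm E\max_{i,a}\|\zeta_{ia}\|. \tag{C.5}
$$
These are the symmetrized matrix Khintchine inequality and the matrix Rosenthal inequality, applied to the direct sum over $a$.

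*The matrix Chernoff inequality* (Tropp, 2012). Let $\mathcal T$ be a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $b$. If $\lambda_{\min}(\mathrm E\mathcal T)\ge a>0$, then
$$
\mathrm P\{\lambda_{\min}(\mathcal T)\le a/2\}\le N\exp\{-a/(8b)\}. \tag{C.6}
$$
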